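\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\Large\bf The Complexity of Core Stability in Flow Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of a convex game is a von Neumann--Morgenstern stable set.
We study when the core of a flow game has this property.
When players may own several arcs, we prove that deciding core stability is $\Pi_3^p$-complete, even on series-parallel networks with unit capacities.
With one arc per player and capacities written in binary, the problem is $\Pi_2^p$-hard, even on networks with three vertices.
For one-arc-per-player games without null arcs, we also prove a converse of Shapley's theorem: if the minimum cut is unique, then the core is stable if and only if the game is convex.
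For these games, core stability, core largeness, extendability, exactness, and convexity therefore coincide for almost all capacity vectors.
\end{abstract}

\section{Introduction}

The core of a cooperative game is \emph{stable} if every imputation outside it is dominated by an imputation inside it.
A stable core is the unique stable set in the sense of von Neumann and Morgenstern~\cite{NM44}, so the two classical solution concepts agree.
Shapley~\cite{Shap71} proved that convex games have stable cores.
Core largeness and extendability are weaker sufficient conditions~\cite{Shar82,GPR99}.
Grabisch and Sudh\"olter~\cite{GS24} gave a finite necessary and sufficient test, which works with the full list of coalition values.

For a game defined by an optimization problem, one seeks a test that is efficient in the size of that problem~\cite{DP94}.
Such tests for core stability are known for assignment games~\cite{SR01}, minimum coloring games on perfect graphs~\cite{BO06}, and vertex cover games~\cite{FKZ08}.
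\emph{Flow games} are a central case, since they represent all non-negative totally balanced games when players may own several arcs~\cite{KZ82}.

Two earlier lines of work concern flow games with one arc per player.
Sun and Fang~\cite{SF07} and Fang, Fleischer, Li, and Sun~\cite{FFLS10} gave polynomial-time tests for core stability, largeness, extendability, and exactness when all capacities are equal.
Xiao, Zhang, and Fang~\cite{XZF26} characterized convexity for arbitrary capacities and recognized it in polynomial time.
To our knowledge, core stability has remained open both for arbitrary capacities and for arbitrary ownership.
Testing core membership is co-\textsf{NP}-complete~\cite{FZCD02}, but this concerns a given allocation and does not determine the complexity of a property of the whole core.

We prove that core stability of flow games with arbitrary ownership is complete for $\Pi_3^p$, a class at the third level of the polynomial hierarchy.
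Hardness holds for series-parallel networks with unit capacities.
The upper bound holds for all balanced games whose coalition values are computable in polynomial time, so the result also determines the complexity of core stability for that class.

For one arc per player, we give a characterization and a lower bound.
Suppose that every arc lies on a source-to-sink path.
If the minimum cut is unique, then the core is stable exactly when the game is convex.
Thus the network conditions of~\cite{XZF26} characterize core stability for every capacity vector outside a finite union of hyperplanes.
When minimum cuts tie and capacities are written in binary, core stability is $\Pi_2^p$-hard already on three vertices.
Hence no characterization covering all capacities can be verified in \textsf{NP} or in co-\textsf{NP} unless the polynomial hierarchy collapses.
We do not close the gap between $\Pi_2^p$ and $\Pi_3^p$ for one arc per player.

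Section~\ref{sec:prelim} fixes notation and states the results we use.
Section~\ref{sec:main} proves the characterization, the upper bound, and the two lower bounds.
Section~\ref{sec:conclusion} discusses the remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cooperative Game Theory}

Let $\Gamma=(N,\gamma)$ be a game with $\gamma(\emptyset)=0$, and write $x(S)=\sum_{i\in S}x_i$.
An \emph{imputation} is a vector $x$ with $x(N)=\gamma(N)$ and $x_i\ge\gamma(\{i\})$ for all $i$.
The \emph{slack} of a coalition $S$ at $x$ is $x(S)-\gamma(S)$.
The coalition is \emph{tight} if its slack is zero, and \emph{violated} if its slack is negative.
The \emph{core} consists of the imputations that violate no coalition, and $\Gamma$ is \emph{balanced} if its core is nonempty.

An imputation $x$ \emph{dominates} an imputation $z$ \emph{via} a nonempty coalition $S$ if $x(S)\le\gamma(S)$ and $x_i>z_i$ for all $i\in S$.
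In that case $z$ violates $S$.
The core is \emph{stable} if every imputation outside the core is dominated by a core allocation.
Adding an additive game to $\gamma$ does not affect this property.

The game is \emph{exact} if every coalition is tight at some core allocation.
It is \emph{extendable} if every core allocation of every subgame is the restriction of a core allocation.
Its core is \emph{large} if every vector violating no coalition is coordinatewise at least some core allocation.
The game is \emph{convex} if $\gamma$ is supermodular.
Convex games are exact~\cite{Shap71}.
Results of Sharkey~\cite{Shar82} and of Kikuta and Shapley (see~\cite{GPR99}) give
\begin{equation}\label{eq:chain}
\text{convex}\implies\text{large core}\implies\text{extendable}\implies\text{stable core}.
\end{equation}

\subsection{Flow Games}

Let $D=(V,E;c;s,t)$ be a directed network with positive capacities, in which parallel arcs are allowed.
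Each arc is owned by exactly one player.
In the \emph{flow game}, $\gamma(S)$ is the maximum value of an $s$-$t$ flow on the arcs owned by members of $S$.
Flow games are balanced~\cite{KZ82}.
With one arc per player, we identify $N$ with $E$ and denote the game by $\Gamma_D$.

Paths are simple and are identified with their arc sets.
We write $\mathcal P$ for the set of $s$-$t$ paths and $c(P)=\min_{e\in P}c(e)$.
A \emph{cut} is a set of arcs meeting every path in $\mathcal P$.
An arc is \emph{null} if it lies on no such path, and \emph{private} if it lies on exactly one.

\begin{assumption}\label{ass}
Every player owns one arc, and no arc is null.
\end{assumption}

\begin{theorem}[Xiao, Zhang, and Fang~\cite{XZF26}]\label{thm:xzf}
Under Assumption~\ref{ass}, $\Gamma_D$ is convex if and only if some minimum cut consists of private arcs.
In that case $\gamma(S)=\sum_{P\in\mathcal P:\,P\subseteq S}c(P)$ for all $S\subseteq E$.
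Convexity can be tested in time $O(|V||E|^2)$.
\end{theorem}

\subsection{Quantified Formulas}

Let $\Phi$ be a Boolean formula in conjunctive normal form, and let $A,B,C$ be disjoint sets of variables.
Deciding $\forall A\,\exists B\,\Phi$ is $\Pi_2^p$-complete, and deciding $\exists A\,\forall B\,\exists C\,\Phi$ is $\Sigma_3^p$-complete~\cite{Sto76,Wra76}.
The class $\Pi_3^p$ consists of the complements of the problems in $\Sigma_3^p$.

\section{Characterizing and Recognizing Stable Cores}\label{sec:main}

We first show that core stability restricts the maximum flows of a network.
This gives the characterization for networks with a unique minimum cut.
We then place the general problem in $\Pi_3^p$ and prove the lower bounds for one arc per player and for arbitrary ownership.

\subsection{Necessary Properties}

Under Assumption~\ref{ass}, let $\mu_e$ be the largest payoff of arc $e$ in the core.

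\begin{proposition}[Least maximum flow]\label{prop:least}
Suppose that Assumption~\ref{ass} holds and that $\Gamma_D$ is exact or has a stable core.
Then $\mu$ is a maximum flow, and $\mu\le f$ for every maximum flow $f$.
\end{proposition}

\begin{proof}
We first show that $\mu(K)\ge\gamma(E)$ for every cut $K$.
If the game is exact, some core allocation $x$ has $x(E\setminus K)=\gamma(E\setminus K)=0$, so $\mu(K)\ge x(K)=\gamma(E)$.

Suppose that the core is stable and $\mu(K)<\gamma(E)$.
Choose $z$ with $z(E)=\gamma(E)$, with $z_e>\mu_e$ on $K$, and with $z_e=0$ elsewhere.
Every arc from $s$ to $t$ lies in $K$, so $z$ is an imputation.
It is outside the core, and hence some core allocation $x$ dominates it via a coalition $S$.
Then $\gamma(S)>0$, so $S$ contains an arc $e\in K$.
This gives $x_e>z_e>\mu_e$, a contradiction.

Now let $f$ be a maximum flow.
Deleting the paths through $e$ from a decomposition of $f$ gives
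\[
\mu_e\le\gamma(E)-\gamma(E\setminus\{e\})\le f(e)\le c(e).
\]
The max-flow min-cut theorem with capacities $\mu$ yields a flow $f'\le\mu$ of value at least $\gamma(E)$.
Thus $f'$ is a maximum flow of $D$, and the displayed inequality for $f'$ gives $f'=\mu$.
\end{proof}

\subsection{Networks with a Unique Minimum Cut}

\begin{theorem}[Generic characterization]\label{thm:generic}
Suppose that $D$ satisfies Assumption~\ref{ass} and has a unique minimum cut.
The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma_D$ is convex.
\item[(ii)] $\Gamma_D$ has a large core.
\item[(iii)] $\Gamma_D$ is extendable.
\item[(iv)] $\Gamma_D$ has a stable core.
\item[(v)] $\Gamma_D$ is exact.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:chain} and the exactness of convex games, it suffices to derive (i) from either (iv) or (v).
We prove convexity on $E^+=\{e:\mu_e>0\}$ and then show that $E^+=E$.

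By Proposition~\ref{prop:least}, $\mu$ is the least maximum flow.
Its support $E^+$ is acyclic, since canceling a cycle would give a smaller maximum flow.
Hence every arc of $E^+$ lies on an $s$-$t$ path in $E^+$.
The minimum cut $K$ is saturated, so it is also a minimum cut of this subnetwork.

Consider the residual network of $\mu$.
Let $X$ be the set of vertices reachable from $s$, and let $Y$ be the set of vertices that can reach $t$.
The arcs leaving $X$ form a minimum cut, as do the arcs entering $Y$.
By uniqueness, every arc $(u,v)\in K$ has $u\in X$ and $v\in Y$.

Fix a residual $s$-$u$ path $Q$.
Let $\chi_Q$ equal $1$ on its forward arcs, $-1$ on its backward arcs, and $0$ elsewhere.
For any $s$-$u$ path $P\subseteq E^+$, the vector $\mu+\eta(\chi_Q-\chi_P)$ is a maximum flow for small $\eta>0$.
Since $\mu$ is least, $\chi_Q\ge\chi_P$, which forces $P=Q$.
Thus $E^+$ contains only one $s$-$u$ path, and symmetrically only one $v$-$t$ path.
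Every arc of $K$ is therefore private in $E^+$.
By Theorem~\ref{thm:xzf}, the subgame on $E^+$ is convex and
\begin{equation}\label{eq:dividends}
\gamma(S)=\sum_{P\in\mathcal P:\,P\subseteq S}c(P)\qquad\text{for all }S\subseteq E^+.
\end{equation}

Suppose that an arc $e$ lies outside $E^+$, and choose $P_0\in\mathcal P$ containing $e$.
Under (v), some core allocation vanishes on $P_0\setminus\{e\}$.
It pays at least $c(P_0)$ to $e$, contradicting $\mu_e=0$.

Under (iv), form $z$ by assigning $c(P)$ to an arc of $P\setminus P_0$ for each $s$-$t$ path $P\subseteq E^+$.
By~\eqref{eq:dividends}, $z$ is an imputation that violates no subset of $E^+$.
It is outside the core because $z(P_0)=0$.
Core allocations vanish outside $E^+$, so they could dominate $z$ only via a subset of $E^+$.
This contradicts stability, and hence $E^+=E$.
\end{proof}

For a fixed topology, the minimum cut is unique unless $c$ lies on one of finitely many hyperplanes.
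Outside these hyperplanes, the algorithm of Theorem~\ref{thm:xzf} tests all five properties.
Uniqueness cannot be dropped.
Two unit arcs from $s$ to a vertex $u$, followed by two unit arcs from $u$ to $t$, give a nonconvex game with the stable core $\{(p,p,1-p,1-p):0\le p\le1\}$.

\subsection{An Upper Bound}

The next proof uses Helly's theorem to obtain short certificates of infeasibility, as Greco et al.~\cite{GMPS11} did for core emptiness.

\begin{proposition}[Upper bound]\label{prop:upper}
Core stability belongs to $\Pi_3^p$ for balanced games whose players are listed in the input and whose coalition values are rational and computable in polynomial time.
\end{proposition}

\begin{proof}
We show that instability belongs to $\Sigma_3^p$.
For a nonempty coalition $S$, write the set of core allocations at which $S$ is tight as $F_S=\{x:Hx\le b\}$, where $H$ has entries in $\{0,\pm1\}$.
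No core allocation dominates $z$ via $S$ exactly when the system
\begin{equation}\label{eq:domination}
Hx\le b,\qquad x_i>z_i\quad(i\in S)
\end{equation}
is infeasible.
By Helly's theorem, this holds exactly when some subsystem of at most $|N|+1$ inequalities is infeasible.
Such a subsystem can be checked in polynomial time.
Instability therefore says that there exist an imputation $z$ and a violated coalition $T$ such that, for every $S$, there exists a short infeasible subsystem.

It remains to bound the encoding length of $z$.
Let $z$ be a real witness, and fix $S$ with $F_S\ne\emptyset$.
Consider the pairs of non-negative vectors $(\lambda,\nu)$ such that $\lambda$ is supported on $S$, $\lambda(S)=1$, and $\nu^\top H=\lambda^\top$.
By linear programming duality,
\[
\min_{(\lambda,\nu)}\,(\nu^\top b-\lambda^\top z)=\max_{x\in F_S}\min_{i\in S}(x_i-z_i)\le0.
\]
Choose a basic optimal pair.
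It has at most $|N|+1$ nonzero entries, and they solve a nonsingular system with data in $\{0,\pm1\}$.
Hence the inequality $\lambda^\top z'\ge\nu^\top b$ has polynomial encoding length.
It holds for $z'=z$, and it makes~\eqref{eq:domination} infeasible for every $z'$ that satisfies it.

Impose these inequalities, one for each such $S$, on the set of imputations.
A vertex of the resulting polytope that minimizes $z'(T)$ is again a witness.
It has polynomial encoding length by Cramer's rule.
\end{proof}

\subsection{Hardness with One Arc per Player}

\begin{theorem}\label{thm:onearc}
Core stability is $\Pi_2^p$-hard for flow games with one arc per player and integer capacities written in binary.
This holds even when $V=\{s,u,t\}$ and every arc goes from $s$ to $u$ or from $u$ to $t$.
\end{theorem}

We reduce from $\forall A\,\exists B\,\Phi$.
In our network, a single price determines the core payoffs of most arcs.
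A change of this price favors only one side of $u$.
A dominating coalition must therefore take all its arcs of this kind from one side, and we make the possibility of doing so depend on $\Phi$.

\paragraph{The numbers.}
We adapt the standard digit encoding for subset sum.
Let $\Phi$ have $m$ clauses and $r$ variables, with $A=\{y_1,\dots,y_k\}$ and $k\ge1$.
Set
\[
L=r+mr+1,\qquad q=1+k+r+m,\qquad M=q(L+1),\qquad b=4(L+1),\qquad \Omega=b^q.
\]
Call $b^0,\dots,b^{q-1}$ the \emph{places}.
Name them $1$, $\alpha_j$ for $1\le j\le k$, $\beta_y$ for each variable $y$, and $\kappa_i$ for each clause $i$.
Put $\alpha_j=0$ for $j=0$ and for $j>k$.
For a literal $\ell$ of $y$, let $\omega_\ell$ be the sum of $\beta_y$ and the $\kappa_i$ of the clauses containing $\ell$, with $\alpha_j$ added if $\ell$ is the positive literal $y_j$.
The \emph{generators} are
\[
\Omega,\qquad \Omega-1,\qquad \Omega-\kappa_i,\qquad \Omega+\omega_\ell,\qquad (L+1)\Omega\pm\pi\quad\text{for each place }\pi.
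\]
Each generator exceeds $\Omega/2$.
A number is \emph{representable} if it is a sum of generators, with repetitions allowed.
The last family of generators, together with $\Omega$, shows that
\begin{equation}\label{eq:large}
M'\Omega+\sum_\pi\epsilon_\pi\pi\ \text{ is representable for all integers }M'\ge M\text{ and }\epsilon_\pi\in\{0,\pm1\}.
\end{equation}

Let $J^*=\{0,1,\dots,2k\}$ and $\tau=\sum_y\beta_y+\sum_i\kappa_i$.
Define
\[
n_0=-\bigl(k(L+M)+L\bigr)\Omega-\tau,\qquad n_j=(L+M)\Omega-\alpha_j\quad(1\le j\le2k).
\]
A set $J\subseteq J^*$ is \emph{critical} if $0\in J$ and $|J|=k+1$.
It encodes the assignment of $A$ in which $y_j$ is true exactly when $j\in J$.
Every assignment of $A$ arises in this way.

\begin{lemma}\label{lem:numbers}
Let $\emptyset\ne J\subseteq J^*$.
Then $n(J)$ and $n(J)+1$ are nonzero and have the same sign, which is negative exactly when $0\in J$ and $|J|\le k+1$.
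If $J$ is critical and its assignment does not extend to a satisfying assignment, then $|n(J)+1|$ is not representable.
In all other cases, both $|n(J)|$ and $|n(J)+1|$ are representable.
\end{lemma}

\begin{proof}
The signs are determined by the coefficient of $\Omega$.
If $J$ is not critical, this coefficient has absolute value at least $M$, and~\eqref{eq:large} applies.
If $J$ is critical, then
\[
-n(J)=L\Omega+\tau+\alpha(J).
\]
Given a satisfying extension, take $\Omega+\omega_\ell$ for each true literal.
Use copies of $\Omega-\kappa_i$ to reduce each clause digit to one, and use $\Omega-1$ if the target is $-n(J)-1$.
This requires at most $L$ generators, and copies of $\Omega$ complete the sum.

Conversely, a representation of $-n(J)-1$ uses fewer than $2(L+1)$ generators.
At each place, the digits of the two sides therefore differ by less than $b$, so they are equal.
The coefficient of $\Omega$ is then $L$, which excludes the last family of generators.
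The places $\beta_y$ select one literal of each variable.
The places $\alpha_j$ force agreement with $J$, and the places $\kappa_i$ force every clause to be satisfied.
\end{proof}

\paragraph{The network.}
Let $U=1+\sum_j|n_j|$, which exceeds $(L+M+1)\Omega$ and hence every generator.
For each generator $g$, form a list of \emph{items} with weights
\[
g,\ g,\ 2g,\ 4g,\ \dots,\ 2^{\lceil\log_2U\rceil}g.
\]
Every representable number not exceeding $U$ is the total weight of a set of items.

\begin{lemma}\label{lem:partition}
If the items are partitioned into two nonempty classes, then the classes have nonempty subsets of equal total weight.
\end{lemma}

\begin{proof}
If some list meets both classes, take its first item whose class differs from that of its predecessors.
Its weight equals their total weight.
Otherwise the lists of two generators $g,g'$ lie in different classes, and each contains a subset of weight $gg'$.
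\end{proof}

We describe arcs by signed capacities.
An arc with $d_e>0$ goes from $s$ to $u$ and is called \emph{incoming}.
An arc with $d_e<0$ goes from $u$ to $t$ and is called \emph{outgoing}.
Its capacity is $|d_e|$.
Put $\theta=1/(2k+1)$ and $R=\lceil2(2k+3)U/\Omega\rceil$.
The arcs are as follows.
\begin{itemize}
\item Each $j\in J^*$ is a \emph{special} arc with $d_j=n_j+\theta$.
\item Each item has $R$ incoming and $R$ outgoing copies, with capacity equal to its weight.
\item A fixed set of items of total weight $n(J^*)+1$ has one further outgoing copy of each member.
\end{itemize}
The last set exists by Lemma~\ref{lem:numbers}.
Copies of items are called \emph{regular} arcs.
Since $U/\Omega$ is polynomially bounded, the construction takes polynomial time.
Multiplying by $2k+1$ makes the capacities integral without affecting stability.

We have $d(E)=0$.
Subtract the capacity of each outgoing arc from its payoff.
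For the rest of this subsection, the game is thus
\[
\gamma(S)=\min\{0,d(S)\}.
\]
For $\xi\in\mathbb R^{J^*}$ and $p=\xi(J^*)$, define $x^\xi_e=pd_e$ on regular arcs and $x^\xi_j=pn_j+\xi_j$ on special arcs.
A coalition $S$ with special part $J=S\cap J^*$ has the integer \emph{imbalance} $\iota=d(S\setminus J)+n(J)$.
Since $d(S)=\iota+\theta|J|$, its slack at $x^\xi$ is
\begin{equation}\label{eq:slack1}
\begin{cases}
p\,\iota+\xi(J)&\text{if }\iota\ge0,\\
(1-p)(-\iota-1)+\sum_{j\in J^*\setminus J}(\theta-\xi_j)&\text{if }\iota\le-1.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:core1}
If $\xi\in[0,\theta]^{J^*}$, then $x^\xi$ is in the core.
In particular, $pd$ is in the core for $0\le p\le1$.
Conversely, every core allocation $x$ has a \emph{price} $p$ such that $x_e=pd_e$ on regular arcs and $x_j\le pn_j+\theta$ for $j\ge1$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:slack1}, since $E$ has imbalance $-1$.
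Taking $\xi_j=p\theta$ gives the second.

For a core allocation $x$, the constraints of $S$ and $E\setminus S$ give
\[
\min\{0,d(S)\}\le x(S)\le\max\{0,d(S)\}.
\]
Applied to two opposite copies of an item, these inequalities show that all its copies have the same ratio $x_e/d_e$.
Suppose that the ratios of the items are not all equal.
Apply Lemma~\ref{lem:partition} to the items of minimum ratio and the remaining items.
Incoming copies of the first subset and outgoing copies of the second form a coalition with $d(S)=0$ and $x(S)<0$, a contradiction.
Finally, join $j\ge1$ with outgoing regular arcs of total capacity $n_j$.
This coalition has $d(S)=\theta$, so $x_j-pn_j\le\theta$.
\end{proof}

\begin{proposition}\label{prop:no1}
If $\forall A\,\exists B\,\Phi$ is false, then the core is not stable.
\end{proposition}

\begin{proof}
We construct an undominated imputation from a critical set $J$ whose assignment has no satisfying extension.
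Set $\xi_j=\theta/2$ on $J$ and $\xi_j=\theta+\eta$ elsewhere, where $\eta>0$ is small.
Let $p=\xi(J^*)\in(0,1)$ and $z=x^\xi$.
By~\eqref{eq:slack1}, every violated coalition has imbalance $-1$ and contains $J$.
Since $|J|\ge2$, the vector $z$ is an imputation.

By~\eqref{eq:large}, there are incoming regular arcs of total capacity $M\Omega-n(J)-1$ and outgoing regular arcs of total capacity $M\Omega$.
Together with $J$, they form a coalition of slack $-k\eta$.
Thus $z$ is outside the core.

Suppose that a core allocation $x$ of price $p'$ dominates $z$ via $S$.
An incoming regular arc in $S$ requires $p'>p$, and an outgoing one requires $p'<p$.
Let $J'\supseteq J$ be the special part of $S$, so that $d(S\setminus J')=-n(J')-1$.
If $J'=J$, this number is positive and not representable.
Then $S$ contains regular arcs of both kinds, which is impossible.
If $J'\ne J$, the number is negative, so $p'<p$.
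For $j\in J'\setminus J$, Lemma~\ref{lem:core1} now gives $x_j\le p'n_j+\theta<z_j$, a contradiction.
\end{proof}

The converse uses the many copies of each item to force nearly equal prices, in the spirit of the replication argument of Debreu and Scarf~\cite{DS63}.

\begin{proposition}\label{prop:yes1}
If $\forall A\,\exists B\,\Phi$ is true, then the core is stable.
\end{proposition}

\begin{proof}
Assume to the contrary that an imputation $z$ outside the core is dominated by no core allocation.
We first bound its payoffs on regular arcs and then construct a dominating coalition containing special arcs.

For an item $i$, let $\lambda_i^+$ be the minimum of $z_e/d_e$ over its incoming copies.
Let $\lambda_i^-$ be the maximum of $z_e/d_e$ over its outgoing copies.
Since $z$ is an imputation, $\lambda_i^+\ge0$ and $\lambda_i^-\le1$.
A price above $\lambda_i^+$ raises the payoff of some incoming copy, and a price below $\lambda_i^-$ raises that of some outgoing copy.
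Hence $\lambda_i^-\le\lambda_i^+$, since otherwise some $pd$ dominates $z$ via two opposite copies.

Put $p^-=\min_i\lambda_i^-$, $p^+=\max_i\lambda_i^+$, and $\varepsilon=p^+-p^-$.
The intervals $[\lambda_i^-,\lambda_i^+]$ cover $[p^-,p^+]$.
Indeed, an uncovered point $p$ would split the items into two nonempty classes, with $\lambda_i^+<p$ and $\lambda_i^->p$ respectively.
Then $0<p<1$, and $pd$ would dominate $z$ by Lemma~\ref{lem:partition}.

Fix $p\in[p^-,p^+]$.
Two opposite copies of item $i$ receive at least $(\lambda_i^+-\lambda_i^-)\Omega/2$ in total.
The further outgoing copies have total capacity at most $U$.
Therefore
\[
\Delta:=\sum_{e\text{ regular}}(z_e-pd_e)\ge R\varepsilon\Omega/2-U\varepsilon\ge(2k+2)U\varepsilon.
\]
Set $\zeta_j=z_j-pn_j+U\varepsilon$ for $j\in J^*$.
Since $z(E)=0$,
\begin{equation}\label{eq:zeta}
\zeta(J^*)=p-\Delta+(2k+1)U\varepsilon\le p-U\varepsilon.
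\end{equation}
We cannot have both $p^-\le0$ and $p^+\ge1$.
Otherwise $\varepsilon\ge1$, and the choice $p=0$ would give $\zeta_j\ge U-|n_j|>0$ for all $j$, contradicting~\eqref{eq:zeta}.
From now on, take $p=1$ if $p^+\ge1$, take $p=0$ if $p^-\le0$, and otherwise take any $p\in[p^-,p^+]$.

Call $\xi\in[0,\theta]^{J^*}$ \emph{$J$-extreme} if it vanishes on $J$ or equals $\theta$ outside $J$.
We claim that there are a nonempty set $J$ and a $J$-extreme vector $\xi$ with $\xi(J^*)=p$ and $\xi_j>\zeta_j$ on $J$.
If some $\zeta_j$ is negative, take $J=\{j\}$ and distribute $p$ by filling the other coordinates first.
Suppose instead that $\zeta\ge0$.
If $\sum_j\min\{\zeta_j,\theta\}=p$, then~\eqref{eq:zeta} gives $\zeta\in[0,\theta]^{J^*}$ and $\varepsilon=\Delta=0$.
All terms of $\Delta$ are non-negative when $\varepsilon=0$, so $z=x^\zeta$ would be in the core.
Hence
\begin{equation}\label{eq:short}
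\sum_j\min\{\zeta_j,\theta\}<p\le1.
\end{equation}
Take $J=\{j:\zeta_j<\theta\}$, which is nonempty, and set $\xi_j=\theta$ outside $J$.
On $J$, move each coordinate from $\zeta_j$ toward $\theta$ by the same fraction until the total is $p$.
This proves the claim.

If $p^+\ge1$, then $\zeta_0\ge d_0-n_0=\theta$, so $0\notin J$ and $n(J)>0$.
If $p^-\le0$, then $\zeta_j\ge0$ for $j\ge1$, and $\zeta\ge0$ is excluded by~\eqref{eq:short}.
In that case $J=\{0\}$ and $n(J)<0$.
Consequently, for small $\eta>0$, the price
\[
p'=\begin{cases}p^--\eta&\text{if }n(J)>0,\\ p^++\eta&\text{if }n(J)<0\end{cases}
\]
lies in $(0,1)$.

Change $\xi$ into a $J$-extreme vector $\xi'$ of total $p'$.
To raise the total, fill the coordinates outside $J$ first.
To lower it, empty the coordinates in $J$ first.
No coordinate changes by more than $|p'-p|\le\varepsilon+\eta$.
For small $\eta$ and every $j\in J$, we obtain
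\[
x^{\xi'}_j\ge pn_j+\xi_j-U(\varepsilon+\eta)=z_j+(\xi_j-\zeta_j)-U\eta>z_j.
\]
Let $\iota=0$ if $\xi'$ vanishes on $J$, and let $\iota=-1$ otherwise.
By Lemma~\ref{lem:numbers}, some set of items has total weight $|n(J)-\iota|$.
Add to $J$ one copy of each of these items whose payoff is raised by the price $p'$.
These copies are outgoing if $n(J)>0$ and incoming otherwise.
The resulting coalition has imbalance $\iota$ and is tight at $x^{\xi'}$ by~\eqref{eq:slack1}.
Thus the core allocation $x^{\xi'}$ dominates $z$, a contradiction.
\end{proof}

Propositions~\ref{prop:no1} and~\ref{prop:yes1} prove Theorem~\ref{thm:onearc}.

\subsection{Completeness under Arbitrary Ownership}

\begin{theorem}\label{thm:complete}
Core stability is $\Pi_3^p$-complete for flow games with rational capacities in which players may own several arcs.
Hardness holds even for series-parallel networks with unit capacities.
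\end{theorem}

We construct a game whose core is unstable exactly when $\exists A\,\forall B\,\exists C\,\Phi$ is true.
An imputation will encode the assignment of $A$.
A coalition that attempts to dominate it will encode the assignment of $B$.
A core constraint that defeats the attempt will encode the assignment of $C$.
The notation of the previous subsection is no longer in force.

\paragraph{The game.}
We may assume that $n=|C|\ge1$ and that no clause contains both literals of a variable.
Add a new variable $q$ and the unit clause $(q)$.
Each variable $y$ has a \emph{block} $N_y$ of players, which contains its literals $y$ and $\bar y$.
For $y\in B\cup\{q\}$, the block also contains two \emph{partners} $r_y,r_{\bar y}$ and a player $f_y$.
One further player $h$ completes the player set $N$.
Let $L_C$ be the set of literals of variables in $C$.

In formulas, a player stands for the indicator of its membership in the coalition.
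Following Kalai and Zemel~\cite{KZ82}, represent each occurrence of a player by a unit arc that it owns, each sum by a parallel composition, and each minimum by a series composition.
Integer multiples are repeated sums.
Every formula below therefore defines a flow game on a series-parallel network with unit capacities.

For $y\in B$, the \emph{routes} of $y$ are $\{y,r_y\}$ and $\{\bar y,r_{\bar y}\}$.
The routes of $q$ are all four pairs consisting of a literal and a partner in $N_q$.
Each route has a unique complementary route, which is disjoint from it.
The maximum number of disjoint routes of a variable within a coalition is
\[
\rho_y=\min\{y,r_y\}+\min\{\bar y,r_{\bar y}\}\quad(y\in B),\qquad
\rho_q=\min\{q+\bar q,\ r_q+r_{\bar q}\}.
\]
Define formulas $g_y\le\hat g_y$ by the following table, and put $g=\sum_yg_y$.
\[
\begin{array}{l|l|l}
 & g_y & \hat g_y\\ \hline
y\in A & 4\min\{h,y,\bar y\} & 4h\\
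y\in B\cup\{q\} & 4\min\{\rho_y,\ h+f_y\} & 4h+4\min\{\rho_y,f_y\}\\
y\in C & \min\{h,y\}+\min\{h,\bar y\} & 2h
\end{array}
\]
For each variable $y$, obtain $G_y$ from $g$ by replacing $g_y$ with $\hat g_y$.
For each clause $K$, obtain $G_K$ from $g$ by three changes:
\begin{itemize}
\item Replace $g_y$ with $h+\min\{h,y,\bar y\}$ for every $y\in C$.
\item Replace $r_\ell$ with $r_\ell+\ell$ for every $\ell\in K$ whose variable is in $B\cup\{q\}$.
\item Add the term $\ell$ for every other $\ell\in K$.
\end{itemize}
The characteristic function is the polynomial-size formula
\[
\gamma=\min\Bigl\{g+h,\ \min_yG_y,\ \min_KG_K\Bigr\}.
\]

All of these formulas are integer-valued and at least $g$, so $\gamma(S)-g(S)\in\{0,1\}$.
To describe when the difference is one, call a literal $\ell\in S$ \emph{active} in the following cases: its variable is in $A\cup C$; its variable is in $B$ and $r_\ell\notin S$; or $\ell=q$ and $S\cap N_q$ has more literals than partners.
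The literal $\bar q$ occurs in no clause and is never active.
Comparing $g+h$, $G_y$, and $G_K$ with $g$ shows that $\gamma(S)=g(S)+1$ exactly when the following conditions hold:
\begin{enumerate}
\item[(a)] $h\in S$.
\item[(b)] $S$ contains at most one literal of each variable in $A\cup C$, and $\rho_y\le f_y$ for all $y\in B\cup\{q\}$.
\item[(c)] $S$ omits both literals of some variable in $C$, or every clause has an active literal.
\end{enumerate}
In particular, $\gamma(N)=g(N)$.

\begin{definition}
A \emph{guard} consists of $h$ and fewer than $n$ literals from $L_C$, no two of the same variable.
A \emph{witness} consists of $h$ and a set of literals that meets every clause, omits $\bar q$, contains exactly one literal of each variable in $C$, and contains at most one literal of each variable in $A$.
\end{definition}

Every guard or witness $T$ has $\gamma(T)=|T\cap L_C|+1$.
Every witness contains $q$.

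\begin{lemma}\label{lem:split}
If $\gamma(S)>g(S)$, then $S$ contains a guard or witness $T$ with $\gamma(S)=\gamma(T)+g(S\setminus T)$.
\end{lemma}

\begin{proof}
If $S$ omits both literals of a variable in $C$, let $T=\{h\}\cup(S\cap L_C)$.
Otherwise let $T$ consist of $h$ and the active literals of $S$.
In both cases, deleting $T$ decreases no $\rho_y$.
By (b), we have $g(S\setminus T)=4\sum_y\rho_y(S)$ and $g(S)=|T\cap L_C|+4\sum_y\rho_y(S)$.
\end{proof}

\begin{definition}
A \emph{block allocation} is a vector $x\ge0$ with \emph{shares} $\sigma_y\ge0$ such that $x_h=\sum_y\sigma_y$ and the following conditions hold:
\begin{itemize}
\item For $y\in A$, we have $x_y+x_{\bar y}=4-\sigma_y$.
\item For $y\in B\cup\{q\}$, every route of $y$ receives $4-\sigma_y$, and $f_y$ receives $\sigma_y$.
\item For $y\in C$, we have $x_y,x_{\bar y}\le1$ and $x_y+x_{\bar y}=2-\sigma_y$.
\end{itemize}
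\end{definition}

For a block allocation, each row of the table gives
\begin{equation}\label{eq:block}
x(S\cap N_y)+\sigma_y\,|S\cap\{h\}|\ge g_y(S),
\end{equation}
with equality for $S=N$.
Summing over $y$ gives $x(S)\ge g(S)$ and $x(N)=\gamma(N)$.
By Lemma~\ref{lem:split}, \emph{a block allocation is in the core if it violates no guard and no witness.}
The slack of a guard or witness $T$ at a block allocation is
\begin{equation}\label{eq:slack2}
\sum_{y\notin C}\bigl(\sigma_y+x(T\cap N_y)\bigr)+\sum_{\ell\in L_C\setminus T}(1-x_\ell)-1.
\end{equation}
Call a literal $\ell$ of a variable $y\notin C$ \emph{expensive} if $\sigma_y+x_\ell\ge2$.
By~\eqref{eq:slack2}, a witness containing an expensive literal has positive slack.

\begin{proposition}\label{prop:no2}
If $\exists A\,\forall B\,\exists C\,\Phi$ is true, then the core is not stable.
\end{proposition}

\begin{proof}
We perturb a core allocation that encodes an assignment of $A$ for which $\forall B\,\exists C\,\Phi$ holds.
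Let $\delta=1/(|A|+|B|+1+n)$.
Define a block allocation $x^*$ with $\sigma_y=\delta$ for $y\notin C$ and $x^*_\ell=1-\delta$ for $\ell\in L_C$.
Give zero to the true literals of $A$ and to all literals of $B\cup\{q\}$.
These choices determine the remaining payoffs.
By~\eqref{eq:slack2}, witnesses have non-negative slack and guards have slack at least $\delta$.
Thus $x^*$ is in the core, and all its slacks are integer multiples of $\delta$.

Obtain $z$ by transferring $\delta/2$ from $h$ to $q$.
The only singleton of positive value is the guard $\{h\}$, so $z$ is an imputation.
It violates $N\setminus\{q,r_q,f_q\}$, which is tight at $x^*$.

Suppose that a core allocation $x$ dominates $z$ via $S$.
Since $z$ violates $S$, we have $h\in S$ and $q\notin S$, and $S$ is tight at $x^*$.
If $\gamma(S)>g(S)$, then Lemma~\ref{lem:split} supplies a guard in $S$, and $S$ has slack at least $\delta$ at $x^*$.
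Hence $\gamma(S)=g(S)$, and~\eqref{eq:block} holds with equality at $x^*$ for every $y$.
Since $\delta>0$, the coalition $S$ contains all literals of $A\cup C$ and a route $Q_y$ of each $y\in B\cup\{q\}$.

For $y\in B$, make the literal in $Q_y$ true.
Choose an assignment of $C$ that then satisfies $\Phi$.
The players $h$ and $q$, together with the true literals of $A\cup B\cup C$, form a witness $T$.
It is tight at $x^*$ by~\eqref{eq:slack2}.

The set $N\setminus T$ splits into two parts.
The first consists of the false literals of $A\cup C$ and the partners in the routes $Q_y$.
These players lie in $S$, so each receives more at $x$ than at $x^*$.
The second consists of one triple for each $y\in B\cup\{q\}$, formed by a route and $f_y$.
Each triple has value $4$ and receives exactly $4$ at $x^*$.
It follows that $x(N\setminus T)>x^*(N\setminus T)$.
Thus $x$ violates $T$, a contradiction.
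\end{proof}

\begin{proposition}\label{prop:yes2}
If $\exists A\,\forall B\,\exists C\,\Phi$ is false, then the core is stable.
\end{proposition}

\begin{proof}
Let $z$ be an imputation outside the core, so that $z\ge0$.
We construct a dominating block allocation in three cases.

\smallskip
\emph{Case 1: $z(Q\cup\{f_y\})<4$ for some route $Q$ of a variable $y$.}
Raise all three payoffs so that their sum is $4$, and let $\sigma_y$ be the new payoff of $f_y$.
Copy the payoffs of the literal and the partner in $Q$ to the complementary route.
Give zero to all literals and partners in the other blocks.
This determines a block allocation.
Every guard or witness omits a literal of $L_C$, so its slack~\eqref{eq:slack2} is non-negative.
The allocation is therefore in the core, and it dominates $z$ via $Q\cup\{f_y\}$.

\smallskip
\emph{Case 2: $z$ violates a guard or witness.}
Among the guards and witnesses of minimum slack at $z$, choose an inclusionwise minimal one, $T$.
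Write $T=\{h\}\cup T_C\cup T'$, where $T_C=T\cap L_C$ and $T'$ contains the other literals.
For $\ell\in T_C$, the guard $\{h\}\cup(T_C\setminus\{\ell\})$ has value $\gamma(T)-1$ and strictly larger slack than $T$.
Hence $z_\ell+z(T')<1$.
If $T_C$ is empty, then so is $T'$.
In either case, $z(T')<1$ and $z_\ell<1$ on $T_C$.

For small $\eta>0$, set $x_\ell=z_\ell+\eta$ on $T\setminus\{h\}$ and $x_\ell=1$ on $L_C\setminus T$.
Set $\sigma_q=1-x(T')$ and $\sigma_y=0$ for $y\in A\cup B$.
Complete these choices to a block allocation as follows.
In a block of $A$ disjoint from $T$, give $2$ to each literal.
Give $4$ to each literal of $B$ outside $T$.
If $q\notin T$, set $x_q=4-\sigma_q$.
The block equations determine the remaining payoffs, and they are non-negative.
Every literal outside $T\cup L_C\cup\{\bar q\}$ is now expensive.

By~\eqref{eq:slack2}, $T$ is tight at $x$.
Thus $x_h-z_h$ tends to $\gamma(T)-z(T)>0$ as $\eta$ tends to zero.
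It remains to check each other guard or witness $T_1$.
If $T_1\subsetneq T$, its slack at $z$ exceeds that of $T$, so its slack at $x$ is positive for small $\eta$.
If $T_1$ contains a literal outside $T\cup L_C$, that literal is expensive.
Otherwise $T_1$ contains a literal of $L_C\setminus T$.
Then $\{h\}\cup(T_1\cap T_C)$ is a guard contained in $T$, and so it is not violated.
Since $x_\ell=1$ on $L_C\setminus T$, formula~\eqref{eq:slack2} shows that $T_1$ has at least the slack of this guard.
Hence $x$ is in the core and dominates $z$ via $T$.

\smallskip
\emph{Case 3: Neither of the previous cases applies.}
We first select a route $Q_y$ for each $y\in B\cup\{q\}$.
\begin{enumerate}
\item[(I)] If $z_q\le z_{\bar q}$, select a route of minimum payoff at $z$ in each block, with $q\in Q_q$.
\item[(II)] If $z_q>z_{\bar q}$, select a route $Q_q$ of minimum payoff, so that $\bar q\in Q_q$.
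For each variable in $A$, make a literal of minimum payoff true.
By hypothesis, some assignment of $B$ now leaves $\Phi$ unsatisfiable.
Select the routes of its true literals.
\end{enumerate}
Define a block allocation $x$ and a coalition $W\ni h$ by the following rules.
\begin{itemize}
\item For $\ell\in L_C$, set $x_\ell=\min\{z_\ell,1\}$, and put $\ell$ in $W$ if $z_\ell<1$.
\item For $y\in A$ with $z(N_y)<4$, set $x=z$ on $N_y$ and put $N_y$ in $W$.
For the other $y\in A$, give $2$ to each literal.
\item For $y\in B\cup\{q\}$ with $z(Q_y)<4$, set $x=z$ on $Q_y$ and put $Q_y$ in $W$.
If $y\in B$, give the whole payoff of the complementary route to its literal.
If $y=q$, copy the payoffs on $Q_q$ to the complementary route.
\item For $y\in B\cup\{q\}$ with $z(Q_y)\ge4$, set $\sigma_y=0$ and give $4$ to both literals.
\end{itemize}
These rules give $x(W)=g(W)$.

We show that $x_h>z_h$.
By efficiency, $x_h-z_h$ is the sum over $y$ of $\sigma_y-g_y(N)+z(N_y)$.
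Write $a_+=\max\{a,0\}$, and let $Q'_y$ be the route complementary to $Q_y$.
The summand for $y$ equals
\[
\begin{cases}
(z_y-1)_++(z_{\bar y}-1)_+&\text{if }y\in C,\\
(z(N_y)-4)_+&\text{if }y\in A,\\
(z(Q_y)-4)_++z(Q'_y\cup\{f_y\})-4&\text{if }y\in B\cup\{q\}.
\end{cases}
\]
All summands are non-negative because Case~1 does not apply.
Under (II), replacing $q$ by $\bar q$ in $Q'_q$ gives another route, so the summand for $q$ is at least $z_q-z_{\bar q}>0$.
Under (I), each $Q'_y$ is a route of maximum payoff.
If all summands vanished, every route of $y$ would therefore receive exactly $4-z_{f_y}$.
Then $z$ would be a block allocation violating no guard or witness, and hence a core allocation.
Thus $x_h>z_h$ in both cases.

Next we show that every guard or witness $T$ has positive slack at $x$.
If $x=z$ on $T\setminus\{h\}$, this follows from $x_h>z_h$, since Case~2 does not apply.
This covers every guard whose literals satisfy $z_\ell\le1$.
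If $T$ contains some $\ell\in L_C$ with $z_\ell>1$, consider the guard
\[
\{h\}\cup\{\ell'\in T\cap L_C:z_{\ell'}\le1\}.
\]
Its slack is positive, and by~\eqref{eq:slack2} the slack of $T$ is at least as large.
A witness containing an expensive literal also has positive slack.

There remain the witnesses with no expensive literal and with $z_\ell\le1$ on $T\cap L_C$.
Under (I), every literal outside $L_C\cup\{\bar q\}$ is expensive or has the same payoff at $x$ and $z$.
Hence $x=z$ on $T\setminus\{h\}$, a situation already covered.
Under (II), every false literal of $A\cup B$ is expensive.
A remaining witness would then give an assignment of $C$ satisfying $\Phi$ together with the chosen assignments of $A$ and $B$.
No such assignment exists.

Finally, raise the payoff of every member of $W\setminus\{h\}$ by a small $\eta>0$.
Adjust the shares, the complementary routes, and the players $f_y$ and $h$ according to the same rules.
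The strict inequalities defining $W$ ensure that the result is a block allocation.
For small $\eta$, all guards and witnesses retain positive slack, and $h$ still receives more than $z_h$.
The coalition $W$ still receives $g(W)\le\gamma(W)$.
This core allocation dominates $z$ via $W$.
\end{proof}

Propositions~\ref{prop:no2} and~\ref{prop:yes2} prove the hardness in Theorem~\ref{thm:complete}.
Membership follows from Proposition~\ref{prop:upper}, since maximum flows are computable in polynomial time.

\section{Conclusion}\label{sec:conclusion}

The definition of core stability has three quantifiers, ranging over imputations, dominating coalitions, and core constraints.
Theorem~\ref{thm:complete} shows that none can be removed for flow games with arbitrary ownership, unless the polynomial hierarchy collapses.
This holds even though these games are totally balanced and a core allocation can be read from a minimum cut.

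With one arc per player and no null arcs, a stable core without convexity requires a tie between minimum cuts.
Outside such ties, convexity is necessary as well as sufficient.
A single tie between two cuts already makes recognition $\Pi_2^p$-hard when capacities are written in binary.

The exact complexity for one arc per player remains open between $\Pi_2^p$ and $\Pi_3^p$.
Our reduction for that model uses exponentially large capacities, so it also leaves open the case of polynomially bounded capacities.
A further question is to classify core largeness and extendability on networks with several minimum cuts.

\end{document}
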